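\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Heis}{\mathbb H}
\newcommand{\Ball}{\mathbb B}
\newcommand{\B}{\mathcal B^\lambda_\Omega}
\newcommand{\A}{\mathcal A^\lambda_\Omega}
\newcommand{\PF}{\mathcal P\mathbb F^\lambda_\Omega}
\newcommand{\Hil}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}

\begin{document}

\title{The Bargmann space of the Euclidean group\\ from one orientation per point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $SE(2)$-Bargmann transform is known to be an isometry of $L^2(S^1)$ onto a space of CR solutions of the Helmholtz equation, whose norm involves all the orientations over each point of the plane. We show that one orientation per point, chosen arbitrarily, is enough to describe this space. A CR solution that grows below a certain double exponential rate lies in the range as soon as its minimum modulus over the orientations is square summable in the mean on a thick set. A double exponential restriction is necessary. We find the optimal two-sided norm bounds valid along the graphs of all Borel orientation maps, and we characterize the maps that preserve the isometry. The same method shows that the graph of every orientation map is a set of uniqueness for the Gabor $SE(2)$ transform, and that sufficiently dense separated sets of positions give frames for bandlimited images, whatever the orientations.
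\end{abstract}

\section{Introduction}

The coherent states of the Euclidean motion group $SE(2)$ do not resolve the identity with respect to Haar measure, because the irreducible representations are not square integrable. The known remedies use reducible representations \cite{IK}, sections over a coadjoint orbit \cite{AAG}, or scalar products adapted to the Helmholtz equation \cite{GL}. Barbieri, Citti, Sanguinetti and Sarti \cite{BCSS} took as fiducial vector a minimal uncertainty state, with parameter $\lambda$, in the representation of frequency $\Omega$. Their main theorem, developed further in \cite{BC}, states that the resulting transform $\B$ is an isometry of $L^2(S^1)$ onto a space $\PF$ of CR functions on the group. A CR function $F(q,\theta)$ belongs to $\PF$ when its Fourier transform in $q$ is carried by the circle of radius $\Omega$, with a density that is square summable on that circle and over all orientations $\theta$.

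The motivation of \cite{BCSS} is the primary visual cortex (V1), and there the whole group is not available. A position $q$ carries a single orientation $\Theta(q)$, so that only the values $F(q,\Theta(q))$ are recorded. For the Gabor transform of bandlimited images, Barbieri \cite{B1} posed the problem of reconstruction from these values, and left open which maps $\Theta$ make the solution unique. In \cite{B2} he considered finite unions of translates of a lattice, each with its own angle. He reduced the frame property to bounds on the spectra of a family of matrices, and studied these numerically.

We prove that the theorem of \cite{BCSS} persists on the graph of $\Theta$, when summability is measured by the means
\[
\frac{\Omega}{2R}\int_{|q|\le R}|F(q,\Theta(q))|^2\,dq ,\qquad R\to\infty .
\]
For surjectivity, let $F$ be a CR solution of the Helmholtz equation with $|F|=O(\exp\exp(c|q|/\lambda))$, where $c$ is a small absolute constant. If the means are bounded along a sequence of radii, for a single Borel map $\Theta$, then $F=\B\Phi$ with $\Phi\in L^2(S^1)$. The map may select at each point the angle where $|F|$ is smallest, and the integral may be restricted to a thick set, with a growth rate depending on that set. The statement becomes false for $c>\pi/2$. As for the norm, the means are asymptotically between $e^{-2\lambda\Omega}/I_0(2\lambda\Omega)$ and $e^{2\lambda\Omega}/I_0(2\lambda\Omega)$ times $\|\Phi\|^2$. These constants are optimal, and we give a necessary and sufficient condition on $\Theta$ for the isometry to hold.

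The main tool is a lower bound for the minimum of a holomorphic function of two variables over the circles $\{q+iy:|y|=\lambda\}$. It also answers the question of \cite{B1} for Gabor wavelets: every map gives uniqueness, and on bandlimited images the reconstruction is stable, with constants independent of the map. For bandwidth $K$, every separated set of positions with mesh at most $c/(K(1+\lambda K))$ gives a frame, for all choices of the angles.

For smooth $\Theta$, uniqueness alone can be deduced from the classical fact that totally real surfaces in $\C^2$ are sets of uniqueness (see \cite{Su} and its references). That argument needs regularity and gives no uniform bounds. Remez inequalities based on Hausdorff dimension \cite{BB} do not apply either, since a graph can have dimension two, as a complex curve does. We use instead that the circles above are tangent to the contact structure. Several other ingredients are borrowed. The description of Helmholtz solutions by mean summability is due to Hartman and Wilcox \cite{HW} and to Agmon and H\"ormander \cite{AH}. The passage from local to global estimates on thick sets is modeled on Kovrijkine's proof \cite{K} of the Logvinenko--Sereda theorem. Our counterexample adapts a classical entire function that is bounded outside a strip \cite{Ne}.

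Section \ref{sec:cs} begins with the definitions and with the minimum modulus estimate, Proposition \ref{prop:min}. The main result is Theorem \ref{teo:main}, and its consequences for the coherent states of the Heisenberg group $\Heis^2$ are collected in Theorem \ref{teo:gabor}. In Section \ref{sec:maps} we verify the isometry condition for Gaussian models of cortical maps.

\section{Coherent states and orientation maps}\label{sec:cs}

\subsection{The group $SE(2)$ and its coherent states}

We fix $\lambda,\Omega>0$ and write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. Closed discs of $\R^2$ are denoted by $D(x,r)$, with $D_r=D(0,r)$, and closed balls of $\C^2$ by $\Ball(x,r)$. The product $z\cdot z'$ is bilinear, and scalar products are antilinear in the first entry. The letters $C,c$ stand for positive absolute constants that may change from line to line. The Bessel and modified Bessel functions are $J_j$ and $I_j$.

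The contact structure of $SE(2)=\R^2_q\rtimes S^1_\theta$ is spanned by the left invariant fields $X_1=e_\theta^\perp\cdot\nabla_q$ and $X_2=\partial_\theta$. For $g\in L^2(S^1)$ and $z\in\C^2$ let
\[
\E g(z)\doteq\int_0^{2\pi}e^{i\Omega z\cdot e_\varphi}g(\varphi)\,d\varphi .
\]
The restrictions of these functions to $\R^2$, normed by $\|g\|$, form a Hilbert space $\Hil_\Omega$. They are bounded, and by \cite[Theorem 7.1.26]{Ho} they satisfy
\begin{equation}\label{eq:AH}
\frac{\Omega}{R}\int_{D_R}|\E g(q)|^2\,dq\le C\|g\|^2\qquad\text{for all }R>0 .
\end{equation}

\begin{defi}[\cite{BCSS}]
Let $N^{-2}=2\pi I_0(2\lambda\Omega)$. The coherent states of $SE(2)$ and the $SE(2)$-Bargmann transform of $\Phi\in L^2(S^1)$ are
\[
\psi_{q,\theta}(\varphi)\doteq Ne^{-i\Omega q\cdot e_\varphi}e^{\lambda\Omega\cos(\varphi-\theta)},\qquad
\B\Phi(q,\theta)\doteq\langle\psi_{q,\theta},\Phi\rangle=N\,\E\Phi(q-i\lambda e_\theta).
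\]
\end{defi}

\begin{defi}
We denote by $\A$ the space of all distributions $F$ on $SE(2)$ such that
\begin{equation}\label{eq:system}
(X_2+i\lambda X_1)F=0,\qquad(\Delta_q+\Omega^2)F=0 .
\end{equation}
\end{defi}

The first equation is the CR condition, with the sign of \cite{BC}. Solutions of (\ref{eq:system}) are smooth, because they are annihilated by the elliptic operator $(X_2-i\lambda X_1)(X_2+i\lambda X_1)+\Delta_q+\Omega^2$. In this notation, the theorem of \cite{BCSS,BC} says that $\B$ is an isometry of $L^2(S^1)$ onto $\PF=\A\cap L^2(S^1,\Hil_\Omega)$.

We first record the standard complexification of solutions.

\begin{lem}\label{lem:ext}
\begin{itemize}
\item[i)] A solution $u$ of $(\Delta+\Omega^2)u=0$ on $\R^2$ extends to an entire function $U$ on $\C^2$, and for $x\in\R^2$, $\rho>0$,
\begin{equation}\label{eq:ext}
\sup_{\Ball(x,\rho)}|U|\le C\rho^{-1}e^{5\rho\Omega}\|u\|_{L^2(D(x,5\rho))}.
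\end{equation}
\item[ii)] $F\in\A$ if and only if $F(q,\theta)=U(q-i\lambda e_\theta)$ for such a $U$. In this case $U$ is unique, and for every $\theta_0$
\begin{equation}\label{eq:growth}
\sup_{|q|\le R,\ |y|\le\lambda}|U(q+iy)|\le Ce^{10\lambda\Omega}\sup_{|q|\le R+10\lambda}|F(q,\theta_0)| .
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
Take $x=0$. The function $H(q,s)=u(q)e^{\Omega s}$ is harmonic on $\R^3$, so with $r=4\rho$
\[
H(Z)=\frac1{4\pi r}\int_{|Y|=r}\frac{r^2-Z\cdot Z}{((Z-Y)\cdot(Z-Y))^{3/2}}H(Y)\,dS(Y),\qquad |Z|<r .
\]
For $Z\in\C^3$ with $|Z|\le\rho$ we have $\Re\,(Z-Y)\cdot(Z-Y)\ge8\rho^2$. There the integral is holomorphic and bounded by $C\max_{|Y|=r}|H|$. The mean value property on balls of radius $\rho$ bounds this maximum by the right side of (\ref{eq:ext}). Since $\rho$ is arbitrary, i) follows.

Let $F\in\A$, and extend each $F(\cdot,\theta)$ to an entire function $\tilde F(\cdot,\theta)$. By (\ref{eq:ext}) the extension is smooth in $\theta$, and it satisfies the CR equation by analytic continuation. Hence $\frac{d}{d\theta}\tilde F(z+i\lambda e_\theta,\theta)=0$, and $U(z)=\tilde F(z+i\lambda e_{\theta_0},\theta_0)$ is the required function. Inequality (\ref{eq:growth}) follows from (\ref{eq:ext}) for $F(\cdot,\theta_0)$ with $\rho=2\lambda$. The converse is the chain rule, and $U$ is unique because an entire function is determined by its values on a translate of $\R^2$.
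\end{proof}

\subsection{The minimum modulus over the orientations}

The Helmholtz equation plays no role in this subsection. For an entire function $U$ on $\C^2$ we set
\[
m_U(q)\doteq\min_{\theta}|U(q-i\lambda e_\theta)|,\qquad q\in\R^2,
\]
and we begin with the normalization
\begin{equation}\label{eq:norm}
0<\lambda\le1,\qquad |U|\le1\ \text{ on }\Ball(0,21),\qquad|U(0)|\ge e^{-n},\qquad n\ge1 .
\end{equation}
For a fixed orientation, the estimate that we need is of a known kind \cite{Br}. We derive it from Cartan's theorem \cite[Lecture 11]{Le}, in the following form. If $f$ is holomorphic near $\{|\zeta|\le18\}$, with $|f|\le1$ there and $|f(0)|\ge e^{-n}$, and if $0<\eta<1$, then $\log|f|>-Cn\log(e/\eta)$ on $\{|\zeta|\le3\}$, outside discs whose radii add up to at most $\eta$.

\begin{lem}\label{lem:slice}
Assume (\ref{eq:norm}). For $|y|\le2$ and $t>0$,
\[
\big|\{q\in D_2:|U(q+iy)|\le e^{-t}\}\big|\le Ce^{-ct/n}.
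\]
\end{lem}
\begin{proof}
Apply Cartan's theorem to $U(\cdot,0)$ with $\eta=1/4$. The exceptional discs cannot cover the segment $[-\frac12,\frac12]+iy_1$, so it contains a point $z_1$ with $|U(z_1,0)|\ge e^{-Cn}$. The same argument for $U(z_1,\cdot)$ gives a point $z^0=q^0+iy$ with $|q^0|\le1$ and $|U(z^0)|\ge e^{-Cn}$.

Now apply the theorem to $\zeta\mapsto U(z^0+\zeta e_\alpha)$, for each $\alpha\in[0,\pi)$. The set of $q\in D_2\subset D(q^0,3)$ where $\log|U(q+iy)|\le-Cn\log(e/\eta)$ meets each line through $q^0$ in length at most $2\eta$. In polar coordinates about $q^0$, its area is then at most $6\pi\eta$. Choose $\eta=e^{1-t/(Cn)}$. If this number is not less than $1$, the claim is trivial.
\end{proof}

To pass to the minimum over $\theta$ we control the oscillation along the circles. The next bound is in the spirit of the Chern--Levine--Nirenberg inequalities, but the integral is taken on a hypersurface.

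\begin{lem}\label{lem:energy}
Let $w\ge0$ be smooth and plurisubharmonic on $\C^2$, with $w\le1$ on $D_2+iD_2$. For $0<\lambda\le1$,
\[
\int_{D_1}\int_0^{2\pi}\big|\partial_\theta[w(q-i\lambda e_\theta)]\big|^2\,d\theta\,dq\le C .
\]
\end{lem}
\begin{proof}
Write $z=q+iy$ and $G=w^2$. For a unit vector $\xi\in\R^2$, the operator $\Delta_\xi=(\xi\cdot\nabla_q)^2+(\xi\cdot\nabla_y)^2$ is the Laplacian of the complex lines with direction $\xi$. So $\Delta_\xi w\ge0$, and
\begin{equation}\label{eq:levi}
\Delta_\xi G\ge2(\xi\cdot\nabla_yw)^2 .
\end{equation}
In particular $\Delta G=\Delta_qG+\Delta_yG\ge0$.

Let $h(q,\theta)=G(q-i\lambda e_\theta)$. At $y=-\lambda e_\theta$ take $\xi=e_\theta^\perp$, and let $\partial_\nu=-e_\theta\cdot\nabla_y$ be the outer normal derivative on the circle $|y|=\lambda$. The chain rule gives
\[
X_1^2h=(\xi\cdot\nabla_q)^2G,\qquad X_2^2h=\lambda^2(\xi\cdot\nabla_y)^2G-\lambda\,\partial_\nu G .
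\]
Multiplying (\ref{eq:levi}) by $\lambda^2$ we obtain
\[
2\big|\partial_\theta[w(q-i\lambda e_\theta)]\big|^2\le\lambda^2X_1^2h+X_2^2h+\lambda\,\partial_\nu G .
\]
Fix a smooth $\chi\ge0$, supported in $D_2$ and equal to $1$ on $D_1$, and integrate against $\chi(q)\,dq\,d\theta$. The first term on the right gives $\lambda^2\iint h\,X_1^2\chi\le C$, and the second gives zero. By the divergence theorem in $y$, the third gives
\begin{align*}
\int\!\!\int_{|y|\le\lambda}\chi(q)\Delta_yG\,dy\,dq
&=\int\!\!\int_{|y|\le\lambda}\big(\chi(q)\Delta G-G\,\Delta\chi(q)\big)\,dy\,dq\\
&\le\iint\chi(q)\chi(y)\,\Delta G\,dy\,dq+C ,
\end{align*}
where we used $\Delta G\ge0$. The last integral equals $\iint G\,\Delta\big(\chi(q)\chi(y)\big)\le C$.
\end{proof}

\begin{prop}\label{prop:min}
Assume (\ref{eq:norm}). For $t>0$,
\[
\big|\{q\in D_1:m_U(q)\le e^{-t}\}\big|\le Ce^{-ct/n}.
\]
\end{prop}
\begin{proof}
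After a change of constants, it suffices to estimate the set where $m_U\le e^{-2t}$, for $t\ge1$. Let $\epsilon=e^{-4t}$ and
\[
w=\Big(\frac{|U|^2+\epsilon}{1+\epsilon}\Big)^{1/(2t)},\qquad
\phi(q,\theta)=\big(e^{-1}-w(q-i\lambda e_\theta)\big)_+ .
\]
The function $w$ is smooth and plurisubharmonic, because $\log(|U|^2+\epsilon)$ is. Moreover $|U|^{1/t}\le w\le1$ on $\Ball(0,21)$. Thus on $D_1\times S^1$ we have $0\le\phi\le1$, and $\phi$ vanishes unless $|U(q-i\lambda e_\theta)|<e^{-t}$. Lemmas \ref{lem:slice} and \ref{lem:energy} give
\[
\|\phi\|^2_{L^2(D_1\times S^1)}\le Ce^{-ct/n},\qquad\|\partial_\theta\phi\|_{L^2(D_1\times S^1)}\le C .
\]
For each $q$ we have $\max_\theta\phi^2\le\frac1{2\pi}\int\phi^2\,d\theta+2\int\phi\,|\partial_\theta\phi|\,d\theta$. By the Cauchy--Schwarz inequality,
\[
\int_{D_1}\max_\theta\phi(q,\theta)^2\,dq\le Ce^{-ct/(2n)} .
\]
If $m_U(q)\le e^{-2t}$, then $\max_\theta\phi(q,\theta)\ge e^{-1}-\sqrt2\,e^{-2}>1/6$. Chebyshev's inequality concludes the proof.
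\end{proof}

\begin{defi}
Let $0<\gamma\le1$ and $\ell\ge\lambda$. A measurable set $E\subset\R^2$ is $(\gamma,\ell)$-thick if $|E\cap D(x,\ell)|\ge\gamma\pi\ell^2$ for every $x\in\R^2$.
\end{defi}

The whole plane is $(1,\lambda)$-thick. The convention $\ell\ge\lambda$ excludes no set, since by averaging the inequality for $(\gamma,\ell)$ implies the one for $(\gamma/4,\ell+\lambda)$. We now drop the normalization (\ref{eq:norm}), and write $S_\rho(x)=\sup_{\Ball(x,\rho)}|U|$.

\begin{cor}\label{cor:three}
There is an absolute constant $c_1\in(0,\frac13)$ with the following property. Let $E$ be $(\gamma,\ell)$-thick and $\beta=c_1/\log(2/\gamma)$. For every entire $U$ and every $x\in\R^2$,
\[
|U(x)|^2\le C\,S_{21\ell}(x)^{2(1-\beta)}\Big(\frac1{\pi\ell^2}\int_{E\cap D(x,\ell)}m_U^2\,dq\Big)^{\beta}.
\]
\end{cor}
\begin{proof}
We may assume $U(x)\ne0$ and, by translation and scaling, $x=0$, $\ell=1$, $S_{21}(0)=1$. Then (\ref{eq:norm}) holds with $n=1-\log|U(0)|$. Apply Proposition \ref{prop:min} with $t=n/\beta$. The exceptional set has area at most $C(\gamma/2)^{c/c_1}$, which is at most $\gamma\pi/2$ if $c_1$ is small. The quantity in brackets is therefore at least $\frac\gamma2e^{-2n/\beta}$, and its power $\beta$ is at least $e^{-c_1-2}|U(0)|^2$.
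\end{proof}

\subsection{The Bargmann transform along an orientation map}

\begin{defi}
An orientation map is a Borel function $\Theta:\R^2\to S^1$. For $R>0$ we associate with it
\[
\|F\|_{\Theta,R}^2\doteq\frac{\Omega}{2R}\int_{D_R}|F(q,\Theta(q))|^2\,dq,\qquad
\kappa^\Theta_R(\varphi)\doteq\frac1{2R}\int_{-R}^R\frac{e^{2\lambda\Omega\cos(\varphi-\Theta(se_\varphi))}}{I_0(2\lambda\Omega)}\,ds .
\]
\end{defi}

A map $\Theta$ may oscillate at the same frequency as $F$, so one could expect interference between incoming and outgoing waves. This does not happen, because the product of the values of the fiducial vector at two opposite angles is constant.

\begin{lem}\label{lem:asym}
For every $\Phi\in L^2(S^1)$, uniformly in $\Theta$,
\[
\|\B\Phi\|^2_{\Theta,R}=\int_0^{2\pi}\kappa^\Theta_R(\varphi)|\Phi(\varphi)|^2\,d\varphi+o(1),\qquad R\to\infty .
\]
\end{lem}
\begin{proof}
Let first $\Phi$ be smooth, and put $a=e^{\lambda\Omega\cos(\varphi-\theta)}$. By stationary phase, uniformly in $\varphi$ and $\theta$,
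\[
\B\Phi(re_\varphi,\theta)=N\sqrt{\frac{2\pi}{\Omega r}}\Big(e^{i(\Omega r-\frac\pi4)}a\,\Phi(\varphi)+e^{-i(\Omega r-\frac\pi4)}a^{-1}\Phi(\varphi+\pi)\Big)+O(r^{-3/2}).
\]
Hence $\Omega\,I_0(2\lambda\Omega)\,r\,|\B\Phi(re_\varphi,\theta)|^2$ equals
\[
a^2|\Phi(\varphi)|^2+a^{-2}|\Phi(\varphi+\pi)|^2+2\Re\big(-ie^{2i\Omega r}\Phi(\varphi)\overline{\Phi(\varphi+\pi)}\big)+O(r^{-1}).
\]
Set $\theta=\Theta(re_\varphi)$ and integrate in $dr\,d\varphi$ over $1\le r\le R$. The third term does not contain $\theta$, so its integral stays bounded. In the second term we change $(r,\varphi)$ into $(-r,\varphi+\pi)$, and it gives the part $s<0$ of $\kappa_R^\Theta$. This proves the claim with an error $O(R^{-1}\log R)$.

For general $\Phi$, bound $\max_\theta|\B\Phi|^2$ by $C\int(|\B\Phi|^2+|\partial_\theta\B\Phi|^2)\,d\theta$ and use (\ref{eq:AH}) for each $\theta$. It follows that the quadratic forms $\|\B\Phi\|^2_{\Theta,R}$ are bounded on $L^2(S^1)$, uniformly in $\Theta$ and $R$. So are the forms $\int\kappa_R^\Theta|\Phi|^2$, and we conclude by density.
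\end{proof}

\begin{defi}
For $F\in\A$ and a measurable set $E\subset\R^2$ let
\begin{align*}
\tau(F)&\doteq\limsup_{R\to\infty}\frac1R\log^+\log^+\max_{D_R\times S^1}|F| ,\\
\N_E(F)^2&\doteq\liminf_{R\to\infty}\frac{\Omega}{2R}\int_{E\cap D_R}\min_\theta|F(q,\theta)|^2\,dq .
\end{align*}
Let $c_0=c_1/210$. The Bargmann space of an orientation map $\Theta$ is
\[
\PF(\Theta)\doteq\Big\{F\in\A:\ \tau(F)<c_0/\lambda,\ \ \liminf_{R\to\infty}\|F\|_{\Theta,R}<\infty\Big\}.
\]
\end{defi}

The growth condition is mild: $\tau(F)=0$ whenever $|F|=O(\exp|q|^M)$ for some $M$.

\begin{theo}\label{teo:main}
Let $\lambda,\Omega>0$.
\begin{itemize}
\item[i)] Let $E$ be $(\gamma,\ell)$-thick. A function $F\in\A$ is of the form $\B\Phi$, with $\Phi\in L^2(S^1)$, if and only if
\begin{equation}\label{eq:hyp}
\tau(F)<\frac{c_0}{\ell\log(2/\gamma)}\qquad\text{and}\qquad\N_E(F)<\infty .
\end{equation}
In this case $\|\Phi\|\le(2/\gamma)^{C(1+\ell\Omega)}\,\N_E(F)$.
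\item[ii)] For every orientation map $\Theta$, the transform $\B:L^2(S^1)\to\PF(\Theta)$ is a bijection, and
\[
\frac{e^{-2\lambda\Omega}}{I_0(2\lambda\Omega)}\|\Phi\|^2\le\liminf_{R\to\infty}\|\B\Phi\|^2_{\Theta,R}\le\limsup_{R\to\infty}\|\B\Phi\|^2_{\Theta,R}\le\frac{e^{2\lambda\Omega}}{I_0(2\lambda\Omega)}\|\Phi\|^2 .
\]
These are the best constants valid for all $\Theta$.
\item[iii)] The bijection is an isometry, in the sense that $\|\B\Phi\|_{\Theta,R}\to\|\Phi\|$ for every $\Phi$, if and only if $\kappa_R^\Theta\to1$ in the weak$^*$ topology of $L^\infty(S^1)$.
\end{itemize}
\end{theo}
\begin{proof}
A transform $\B\Phi$ is bounded, so $\tau(\B\Phi)=0$, and $\N_E(\B\Phi)<\infty$ by Lemma \ref{lem:asym}.

Conversely, assume (\ref{eq:hyp}). Let $U$ be given by Lemma \ref{lem:ext}, let $u$ be its restriction to $\R^2$, and put
\[
Q(R)=\int_{D_R}|u|^2\,dq,\qquad Q_E(R)=\int_{E\cap D_R}m_U^2\,dq,\qquad L=105\,\ell .
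\]
By (\ref{eq:ext}) and Fubini's theorem, $\int_{D_r}S_{21\ell}^2\le Ce^{2L\Omega}Q(r+L)$. We integrate Corollary \ref{cor:three} over $x\in D_r$ and use H\"older's inequality, obtaining
\[
Q(r)\le A\,Q(r+L)^{1-\beta}\,Q_E(r+L)^\beta,\qquad A=Ce^{2L\Omega}\ge1 .
\]
For large $R$, iterate this inequality $k=\lfloor R/(2L)\rfloor$ times, starting at $r=R-kL\ge R/2$. Since $Q$ and $Q_E$ are nondecreasing,
\begin{equation}\label{eq:iter}
Q(R/2)\le A^{1/\beta}\,Q(R)^{\varepsilon}\,Q_E(R)^{1-\varepsilon},\qquad\varepsilon=(1-\beta)^k\le e^{1-\beta R/(2L)} .
\end{equation}
The first condition in (\ref{eq:hyp}) reads $\tau(F)<\beta/(2L)$. Together with (\ref{eq:growth}), it implies $\varepsilon\log^+Q(R)\to0$. So (\ref{eq:iter}) gives $Q(R/2)\le2A^{1/\beta}(1+Q_E(R))$ for large $R$, and
\begin{equation}\label{eq:liminf}
\liminf_{r\to\infty}\frac\Omega{2r}Q(r)\le4A^{1/\beta}\N_E(F)^2 .
\end{equation}

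The remaining step is classical \cite{HW}. Expand $u(re_\varphi)=\sum_{j\in\mathbb Z}b_jJ_j(\Omega r)e^{ij\varphi}$, so that
\[
\frac\Omega{2r}Q(r)=\sum_j|b_j|^2\,\frac{\pi\Omega}{r}\int_0^rJ_j(\Omega s)^2s\,ds .
\]
The coefficient of each $|b_j|^2$ tends to $1$. By Fatou's lemma, $\sum|b_j|^2$ is at most the right side of (\ref{eq:liminf}). Define $\Phi=(2\pi N)^{-1}\sum_ji^{-j}b_je^{ij\varphi}$. Since $\E(e^{ij\cdot})(re_\varphi)=2\pi i^jJ_j(\Omega r)e^{ij\varphi}$, we have $U=N\E\Phi$, that is, $F=\B\Phi$. Moreover
\[
\|\Phi\|^2=I_0(2\lambda\Omega)\sum_j|b_j|^2\le4e^{2\lambda\Omega}A^{1/\beta}\N_E(F)^2\le(2/\gamma)^{C(1+\ell\Omega)}\N_E(F)^2 .
\]
The coefficients $b_j$ determine $\Phi$, so $\Phi$ is unique. This proves i).

The inequalities in ii) follow from Lemma \ref{lem:asym} and the pointwise bounds on $\kappa_R^\Theta$. They show that $\B$ maps injectively into $\PF(\Theta)$. Surjectivity follows from i) with $E=\R^2$, $\gamma=1$, $\ell=\lambda$, because $\log2<1$ and $\N_{\R^2}(F)\le\liminf\|F\|_{\Theta,R}$. The constants are approached by taking $\Theta\equiv0$ and $\Phi$ concentrated near $\pi$ or near $0$.

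Finally, iii) follows from Lemma \ref{lem:asym}, since the functions $|\Phi|^2$ span $L^1(S^1)$.
\end{proof}

\begin{rem}\upshape
The theorem of \cite{BCSS} corresponds to constant maps. If $F\in\PF$, then $F(\cdot,\theta_0)\in\Hil_\Omega$ for some $\theta_0$. By (\ref{eq:growth}) $F$ is bounded, and by (\ref{eq:AH}) it belongs to $\PF(\Theta)$ for $\Theta\equiv\theta_0$, so it is in the range of $\B$. For $\Theta\equiv\theta$ we have $\int\kappa_R^\Theta|\Phi|^2=2\pi\|\B\Phi(\cdot,\theta)\|^2_{\Hil_\Omega}$, and the mean of these weights over $\theta$ is $1$. This is the isometry of \cite{BCSS}.
\end{rem}

The growth condition cannot be removed, and the rate $c_0/\lambda$ is optimal up to the value of $c_0$.

\begin{prop}\label{prop:sharp}
Let $\Theta(q)=\pi$ for $q_2\ge0$ and $\Theta(q)=0$ for $q_2<0$. There exists $F\in\A$, not in the range of $\B$, such that $\tau(F)\le\pi/(2\lambda)$ and $\sup_R\|F\|_{\Theta,R}<\infty$.
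\end{prop}
\begin{proof}
Let $b=2\lambda/\pi$ and $F(q,\theta)=U(q-i\lambda e_\theta)$, where
\[
U(z)=\int_0^\infty\exp\Big(sz_1+iz_2\sqrt{s^2+\Omega^2}-bs\log s\Big)\frac{ds}{(1+s)^2}.
\]
The function $U$ is entire and solves the Helmholtz equation, so $F\in\A$. Since $U(q_1,0)\to\infty$ as $q_1\to+\infty$, it is not of the form $N\E\Phi$. For $|q|\le R$,
\[
\log|F(q,\theta)|\le\lambda\Omega+\max_{s>0}\big(s(R+\lambda)-bs\log s\big)=\lambda\Omega+b\,e^{(R+\lambda)/b-1},
\]
and therefore $\tau(F)\le1/b$.

Let $q_2\ge0$, so that $F(q,\Theta(q))=U(q_1+i\lambda,q_2)$. The integrand is holomorphic in the open first quadrant and continuous on its closure, where the square root has nonnegative imaginary part. At $s=re^{i\alpha}$, $0\le\alpha\le\pi/2$, its modulus is at most
\[
|1+s|^{-2}\exp\big(r(q_1-b\log r)\cos\alpha+r(b\alpha-\lambda)\sin\alpha\big).
\]
Since $b\alpha\le\lambda$, this is at most $|1+s|^{-2}$ when $r$ is large, and also when $\alpha=\pi/2$. We can thus rotate the contour onto the imaginary axis:
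\[
F(q,\Theta(q))=\int_0^\infty e^{irq_1}g(r,q_2)\,dr,\qquad|g(r,q_2)|\le\frac1{1+r^2}.
\]
By Plancherel's theorem, $\int_\R|F(q,\Theta(q))|^2dq_1\le\pi^2/2$. For $q_2<0$ we have $F(q,\Theta(q))=U(q_1-i\lambda,q_2)$, and the same bound follows from the fourth quadrant. Hence $\|F\|^2_{\Theta,R}\le\pi^2\Omega/2$ for all $R$.
\end{proof}

\subsection{Consequences for the Heisenberg group $\Heis^2$}

Fix $\sigma>0$, and consider the coherent states of $\Heis^2$ whose wave vector $p$ has modulus $\lambda/\sigma^2$:
\[
g_{q,\theta}(x)\doteq\frac{e^{\lambda^2/(2\sigma^2)}}{2\pi\sigma^2}\,e^{ip\cdot(x-q)}e^{-|x-q|^2/(2\sigma^2)},\qquad\sigma^2p=\lambda e_\theta .
\]
For $f\in L^2(\R^2)$ let $Wf(q,\theta)=\langle g_{q,\theta},f\rangle$. Up to normalization, this is the restricted Bargmann transform of \cite{BCSS} and the Gabor $SE(2)$ transform of \cite{B1,B2}. Completing the square gives
\[
Wf(q,\theta)=U_f(q-i\lambda e_\theta),\qquad U_f(z)=\frac1{2\pi\sigma^2}\int_{\R^2}e^{-(x-z)\cdot(x-z)/(2\sigma^2)}f(x)\,dx .
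\]
The function $U_f$ is entire, and its restriction $u_f$ to $\R^2$ has Fourier transform $e^{-\sigma^2|k|^2/2}\hat f(k)$. Let $PW_K$ be the space of $f\in L^2(\R^2)$ with spectrum in $\{|k|\le K\}$. On this space $e^{-\sigma^2K^2/2}\|f\|\le\|u_f\|\le\|f\|$, so it is enough to estimate $\|u_f\|$.

To treat discrete sets of positions we need a lower bound on whole small discs. Put $m_{U,\delta}(q)=\min_{D(q,\delta)}m_U$.

\begin{lem}\label{lem:discs}
Assume (\ref{eq:norm}) and $0<\delta\le c/n^2$. Then $m_{U,\delta}\ge e^{-Cn}$ on a subset of $D_1$ of area at least $1$.
\end{lem}
\begin{proof}
By Proposition \ref{prop:min} there is $t=Cn$ such that $m_U>e^{-t}$ on a set $V\subset D_1$ of area at least $2$. Let $P$ be the Taylor polynomial of $U$ at $0$ of degree $d=\lceil t\rceil+1$. By Cauchy's estimates, $|U-P|\le7^{-d}\le e^{-t}/7$ on $\Ball(0,3)$. Hence $|m_U-m_P|\le e^{-t}/7$ on $D_2$.

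We claim that, for all but finitely many $\eta>0$, the level set $\{m_P=\eta\}$ lies in the zero set of a nonzero real polynomial of degree at most $16d^2$. Write
\[
|P(q-i\lambda e_\theta)|^2=T(q,e^{i\theta}),\qquad T(q,\zeta)=\sum_{|j|\le M}a_j(q)\zeta^j ,
\]
where $M\le2d$, the $a_j$ are polynomials of degree at most $2d$, $a_{-j}=\overline{a_j}$ and $a_M\not\equiv0$. If $M=0$, take the polynomial $a_0-\eta^2$. Otherwise fix $q^0$ with $a_M(q^0)\ne0$, and suppose that $\eta^2$ is not a critical value of $T(q^0,\cdot)$. The polynomial $\zeta^M(T(q,\zeta)-\eta^2)$ has $2M$ simple roots when $q=q^0$. Its resultant with its $\zeta$-derivative is therefore a nonzero polynomial in $q$, of degree at most $2d(4M-1)\le16d^2$. If $m_P(q)=\eta$, a minimizing angle gives a multiple root, and the resultant vanishes at $q$. Its real or its imaginary part proves the claim.

Choose such an $\eta$ in $[e^{-t}/3,e^{-t}/2]$. By Wongkew's theorem \cite{Wo}, the points of $D_1$ within distance $\delta$ of the zero set of a nonzero real polynomial of degree at most $\nu$ have area at most $C\nu\delta$, if $\nu\delta\le1$. So for $\delta\le c/n^2$ there is a subset of $V$ of area at least $1$ whose points $q$ satisfy $D(q,\delta)\cap\{m_P=\eta\}=\emptyset$. At these points $m_P(q)>\eta$, and by continuity $m_P>\eta$ on $D(q,\delta)$. Hence $m_{U,\delta}(q)\ge\eta-e^{-t}/7\ge e^{-t}/7$.
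\end{proof}

\begin{theo}\label{teo:gabor}
Let $\lambda,\sigma,K>0$.
\begin{itemize}
\item[i)] Let $f\in L^2(\R^2)$. If for each $q$ in a set of positive measure there is an angle $\theta$ with $Wf(q,\theta)=0$, then $f=0$.
\item[ii)] Let $E$ be $(\gamma,\ell)$-thick. For every orientation map $\Theta$ and every $f\in PW_K$,
\[
(\gamma/2)^{C(1+\ell K)}\|u_f\|^2\le\int_E|Wf(q,\Theta(q))|^2\,dq\le Ce^{4\lambda K}\|u_f\|^2 .
\]
\item[iii)] Let $\Lambda\subset\R^2$ be uniformly separated, and suppose that the discs $D(q,\delta)$, $q\in\Lambda$, cover the plane, with
\[
\delta\le\frac{c}{K(1+\lambda K)} .
\]
For every function $\Theta:\Lambda\to S^1$, the projections onto $PW_K$ of the vectors $g_{q,\Theta(q)}$, $q\in\Lambda$, form a frame of $PW_K$, and
\[
\|u_f\|^2\le e^{C(1+\lambda K)}\,\delta^2\sum_{q\in\Lambda}|Wf(q,\Theta(q))|^2,\qquad f\in PW_K .
\]
\end{itemize}
\end{theo}
\begin{proof}
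Let $f\ne0$, and write $U=U_f$, $u=u_f$. There is $x\in\R^2$ with $U(x)\neq0$. For any $\ell\ge\lambda$, Proposition \ref{prop:min}, rescaled and with $t\to\infty$, shows that $m_U>0$ almost everywhere in $D(x,\ell)$. This proves i).

Let now $f\in PW_K$. By Plancherel's theorem $\|U(\cdot+iy)\|\le e^{K|y|}\|u\|$, and by subharmonicity $S_\rho(x)^2\le C\rho^{-4}\int_{\Ball(x,2\rho)}|U|^2$. Therefore
\begin{equation}\label{eq:PP}
\|S_\rho\|_{L^2(\R^2)}\le Ce^{2\rho K}\|u\| .
\end{equation}
The case $\rho=\lambda$ gives the upper bound in ii). Integrating Corollary \ref{cor:three} over the plane, and using H\"older's inequality and (\ref{eq:PP}), we get
\[
\|u\|^2\le Ce^{84\ell K}\|u\|^{2(1-\beta)}\Big(\int_Em_U^2\,dq\Big)^\beta .
\]
Since $1/\beta=\log(2/\gamma)/c_1$, the lower bound in ii) follows.

For iii), choose $r>0$ so that the discs $D(q,r)$, $q\in\Lambda$, are disjoint. The sum is at most $(\pi r^2)^{-1}\|S_{\lambda+r}\|^2$, so (\ref{eq:PP}) gives the upper frame bound. Next let $\ell=\lambda+1/K$. By (\ref{eq:PP}) there is $n=C(1+\lambda K)$ with $e^{-n}\|S_{21\ell}\|\le\frac12\|u\|$. The set $Y=\{x:|u(x)|\ge e^{-n}S_{21\ell}(x)\}$ then satisfies $\int_Y|u|^2\ge\frac34\|u\|^2$. The hypothesis reads $\delta/\ell\le c/(1+\lambda K)^2$, so for small $c$ we can apply Lemma \ref{lem:discs}, rescaled, at each $x\in Y$:
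\[
\int_{D(x,\ell)}m_{U,\delta}^2\,dq\ge\ell^2e^{-Cn}|u(x)|^2 .
\]
Integration over $Y$ gives $\|u\|^2\le e^{Cn}\|m_{U,\delta}\|^2$. Finally, $m_{U,\delta}\le|Wf(q,\Theta(q))|$ on $D(q,\delta)$ for each $q\in\Lambda$, and these discs cover the plane.
\end{proof}

The exponential dependence on $\lambda K$ in ii) cannot be avoided: for $E=\R^2$ and $\Theta\equiv0$, the operator $u_f\mapsto Wf(\cdot,0)$ is the Fourier multiplier $e^{\lambda k_1}$. When $\lambda K$ is bounded, the mesh in iii) has the Nyquist order $1/K$.

\section{Isometric models of cortical maps}\label{sec:maps}

In the linear model of V1 used in \cite{BCSS,B1,B2}, the even and odd simple cells at $q$ record the real and imaginary parts of $Wf(q,\Theta(q))$. Theorem \ref{teo:gabor} shows that the completeness of this code does not depend on the geometry of $\Theta$. The geometry does matter for the isometry of Theorem \ref{teo:main} iii). We call a map \emph{isometric} if it has that property. By polarization, this means that the coherent states on its graph resolve the identity:
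\[
\lim_{R\to\infty}\frac\Omega{2R}\int_{D_R}\langle\Psi,\psi_{q,\Theta(q)}\rangle\langle\psi_{q,\Theta(q)},\Phi\rangle\,dq=\langle\Psi,\Phi\rangle,\qquad\Psi,\Phi\in L^2(S^1).
\]

Constant maps are not isometric. A striped map $\Theta(q)=k\cdot q$ with $k\ne0$ is isometric, since $\kappa^\Theta_R$ is bounded and tends to $1$ wherever $k\cdot e_\varphi\neq0$. Maps with pinwheels are modeled in \cite{NW,BCSS} by half the argument of a random superposition of plane waves. The Gaussian version of that superposition is
\begin{equation}\label{eq:waves}
Z(q)=\int_0^\pi e^{2i\varphi}\big(\cos(\omega q\cdot e_\varphi)\,dB_1(\varphi)+\sin(\omega q\cdot e_\varphi)\,dB_2(\varphi)\big),
\end{equation}
where $\omega>0$ and $B_1,B_2$ are independent Brownian motions. Here $\mathbb E\,Z(q)\overline{Z(0)}=\pi J_0(\omega|q|)$ and $|\mathbb E\,Z(q)Z(0)|=\pi|J_4(\omega|q|)|$, so the next statement applies to (\ref{eq:waves}). We take $\arg$ in $[0,2\pi)$, with $\arg0=0$.

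\begin{cor}
Let $Z:\R^2\to\C$ be a centered stationary Gaussian field with continuous paths. Assume that $\mathbb E\,Z(0)^2=0<\mathbb E|Z(0)|^2$, and that $\mathbb E\,Z(q)Z(0)$ and $\mathbb E\,Z(q)\overline{Z(0)}$ tend to zero as $|q|\to\infty$. Then, almost surely:
\begin{itemize}
\item[i)] the map $\Theta=\arg Z$ is isometric;
\item[ii)] the map $\Theta=\frac12\arg Z$ satisfies $\|\B\Phi\|_{\Theta,R}\to\|\Phi\|$ for all $\Phi$ such that the stimulus $\E\Phi$ is real on $\R^2$.
\end{itemize}
\end{cor}
\begin{proof}
For fixed $\varphi$, the process $s\mapsto Z(se_\varphi)$ is stationary and Gaussian, and its covariance tends to zero. It is therefore mixing, and hence ergodic. The angle $\arg Z(0)$ is uniformly distributed. In case i), Birkhoff's theorem gives $\kappa^\Theta_R(\varphi)\to1$ almost surely. By Fubini's theorem, almost surely this holds for almost every $\varphi$. Dominated convergence then gives the condition of Theorem \ref{teo:main} iii).

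In case ii), we have $\Phi(\varphi+\pi)=\overline{\Phi(\varphi)}$. So in Lemma \ref{lem:asym} the weight can be replaced by
\[
\frac{\kappa^\Theta_R(\varphi)+\kappa^\Theta_R(\varphi+\pi)}2=\frac1{2R}\int_{-R}^R\frac{\cosh\big(2\lambda\Omega\cos(\varphi-\Theta(se_\varphi))\big)}{I_0(2\lambda\Omega)}\,ds .
\]
The integrand is a $\pi$-periodic function of $\Theta$ with mean $1$, and $\Theta(0)$ is uniform on $[0,\pi)$. The argument for i) now applies.
\end{proof}

\section{Conclusions}

Under a double exponential growth bound, the summability condition that defines the $SE(2)$-Bargmann space can be tested on one arbitrary orientation per point. The isometry holds exactly for the maps whose weights $\kappa_R^\Theta$ tend weakly to $1$. Minimal uncertainty is used twice: it makes the transform holomorphic along the contact directions, which yields the minimum modulus estimate, and it makes the interference between opposite waves independent of the map.

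Two quantitative points remain undecided. The critical value of $\lambda\tau(F)$ in Theorem \ref{teo:main} ii) lies between $c_0$ and $\pi/2$, and we have not determined it. We also do not know whether the factor $1+\lambda K$ can be removed from the mesh condition of Theorem \ref{teo:gabor} iii).

\end{document}
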